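# OSC: Near-Optimal Online Caching of Database Configurations using Snapshots

Claude

*Autonomous unpublished manuscript*

## Abstract

Online snapshot caching (OSC) is the problem of deciding which database copies a tuning tool should keep when configurations are expensive to create. Any stored copy can be duplicated for free and then reconfigured at a cost given by a metric. Equivalently, OSC is the $k$-server problem with free cloning of servers. We determine its worst-case competitive ratio up to logarithmic factors, for deterministic and randomized policies and for every finite cache size.

With $k$ slots, the ratio is $\tilde\Theta(k^2)$ for deterministic policies and $\tilde\Theta(k)$ for randomized ones. With $2k$ slots, a simple deterministic policy is $O(k)$-competitive against the best $k$-slot schedule. This is optimal, even for randomized policies with any finite number of slots. The upper bounds hold in every metric space, and the lower bounds hold on the line.

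## 1 Introduction

We introduce *Online Snapshot Caching* (OSC), a model for reducing reconfiguration overheads in tools that tune a database by trial runs.

Wang, Trummer, and Basu [1] identify changes to *heavy parameters*, such as index creations, as the bottleneck of these tools. Their system, UDO, delays and reorders evaluations. One of their baselines instead keeps a bounded number of database copies and reuses a copy when its configuration is requested again. They report that this helps only sometimes.

A copy is also useful when a *similar* configuration is requested, since it can be duplicated and adapted. The value of each copy then depends on which other copies are kept. We ask which copies to keep, and how close an online policy can come to the best choice in hindsight. Configuration spaces are exponentially large, so we seek guarantees that depend only on the number of copies.

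Let the policy have $K$ slots and the offline schedule $k\le K$ slots, and put $h=K-k+1$. We prove the following bounds on the competitive ratio.

| Policy | Lower bound (line) | Upper bound (every metric) |
|---|---|---|
| Deterministic, $K=k$ | $\Omega(k^2/\log^2k)$ | $O(k^2)$ |
| Deterministic, any finite $K$ | $\Omega\big(k+\frac{k^2}{(h+\log k)\log k}\big)$ | $O(k+k^2/h)$ |
| Randomized, $K=k$ | $k/192$ | $O(k\log^2k)$ |
| Either type, $2k\le K<\infty$ | $k/192$ | $73k$ |

Without duplication, OSC is the $k$-server problem. Its deterministic ratio is exactly $k$ [4, 5], and its worst-case randomized ratio is $\Theta(\log^2k)$ [6, 7]. Hence, allowing duplication multiplies both ratios by about $k$. Our contributions are the following.

- We give a deterministic policy, Age, and a randomized policy, Fade, whose guarantees are independent of the configuration space. To our knowledge, no such guarantee was known for this model.
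- We prove a linear lower bound that survives both randomization and any finite amount of extra memory.
- We prove that deterministic policies without spare slots lose an almost quadratic factor. In particular, the analogue of the $k$-server conjecture is false for OSC.

Section 2 defines the model, and Section 3 describes the structure shared by both policies. Section 4 presents the eviction rules, which we analyze in Section 5. Section 6 proves the lower bounds. We discuss related work in Section 7 before concluding.

## 2 Formal Model

**Definition 1.** A **Configuration Space** is a metric space $(C,d)$ with a default configuration $r_0$. The distance $d(x,y)$ is the cost of changing $x$ into $y$.

**Example 1.** Configurations may be sets of indexes, with $d(x,y)$ the total weight of their symmetric difference. A fixed restart cost for each change can be added. We assume symmetric costs, whereas UDO's own cost estimate charges only for index creation.

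**Definition 2.** A **Schedule** with $k$ slots starts with $r_0$ in every slot. It uses two operations.

- A **Reconfiguration** changes one slot from $x$ to $y$ at cost $d(x,y)$.
- A **Copy** overwrites one slot with the content of another at no cost.

The schedule serves **Requests** $r_1,\dots,r_n$ in order. A request is served when some slot holds it. We write $\mathrm{OPT}_k$ for the infimum of the total cost.

Free copies idealize copy-on-write snapshots.

**Definition 3.** An **Online Policy** serves each request without knowing later ones. A policy with $K\ge k$ slots is **$\alpha$-Competitive** if its expected cost on every fixed request sequence is at most $\alpha\,\mathrm{OPT}_k+b$, where $b$ does not depend on the sequence.

We assume $k\ge2$. Our upper bounds have $b=0$, and our lower bounds allow any $b$.

**Example 2.** Take $k=3$ and the points $0,1,D,D+1$ on the line. Requests alternate $D$ times between $0$ and $1$, then $D$ times between $D$ and $D+1$, and so on. With copies, each burst after the second costs 1, because the third slot can change sides for free. Without copies, each pair of bursts costs $\Omega(D)$. So even an optimal $k$-server schedule can be arbitrarily bad for OSC.

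## 3 Policy Overview

Both policies store past requests, identified by their indices. Larger indices are *younger*.

**Algorithm 1 (main loop).** Start with $S=\{0\}$. In step $t=1,2,\dots$:

1. Find $s\in S$ minimizing $d(r_s,r_t)$, and call this distance $c_t$.
2. Use an eviction rule to choose $S'\subseteq S\cup\{t\}$ with $t\in S'$ and $|S'|\le K$.
3. Copy $r_s$ into a slot not needed for $S'\setminus\{t\}$, reconfigure that slot to $r_t$, and set $S\gets S'$.

The total cost is $\sum_tc_t$. Both eviction rules use a virtual clock, which advances only while there is too much to store.

## 4 Evicting Configurations

### 4.1 Deterministic Eviction

Age evicts a configuration once its age is comparable to its distance from a younger one. Used directly, this rule could evict a long chain of neighbors in quick succession. We prevent that by rounding ages to a common dyadic grid.

Let $\theta$ be the clock, initially 0, and let $\tau_s$ be its value when request $s$ arrives. The *age* of $s$ is $\theta-\tau_s$. Its *reach* is the greatest length of a dyadic interval $[i2^j,(i+1)2^j]$, with $i,j\in\mathbb Z$, contained in $[\tau_s,\theta]$. The reach is 0 at age 0. Thus

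$$\mathrm{age}(s)/4\le\mathrm{reach}(s)\le\mathrm{age}(s).$$

To *prune* a set, scan it from youngest to oldest. Remove $s$ if some younger index $u$ has survived the scan and satisfies $d(r_s,r_u)\le\mathrm{reach}(s)$. We call one such $u$ the *successor* of $s$.

**Algorithm 2 (Age).** Set $V=S\cup\{t\}$ and prune it. If $|V|>K$, advance the clock to the first value at which pruning removes an index, and prune. Return $S'=V$.

This first value exists, because distances are positive after the first pruning and reach is right-continuous and unbounded. Age keeps only $O(K)$ configurations and timestamps.

### 4.2 Randomized Eviction

Fade uses $K=k$ slots. In step $t$, the *weight* of index $s$ is its distance to the nearest later request:

$$w_s=\min_{s<u\le t}d(r_s,r_u),\qquad w_t=\infty.$$

Weights only decrease, and they do not depend on the policy. We apply the weighted paging method of Bansal, Buchbinder, and Naor [10] to these weights.

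Fade maintains a deterministic candidate set $V$, initially $\{0\}$. Each $s\in V$ has a value $y_s$, initially 0.

**Algorithm 3 (Fade).** Draw $\omega$ uniformly from $[0,1)$ once, at the start. In step $t$:

1. Add $t$ to $V$, update the weights, and remove indices of weight 0.
2. While $\sum_{s\in V}(1-y_s)>k$, advance the clock and raise each $y_s$ at rate $(y_s+1/k)/w_s$. Remove $s$ from $V$ when $y_s$ reaches $1/2$.
3. Update sets $E_s\subseteq[0,1)$ of measure $y_s$, as described in Lemma 5. Evict $s$ permanently the first time that $\omega\in E_s$ or $s$ leaves $V$.

## 5 Theoretical Analysis

Fix any $k$-slot *reference schedule*, and let $M$ be its cost. We first prove two facts about that schedule, and then use them to bound the cost of both policies.

### 5.1 Genealogy of a Schedule

By adding void copies, we may assume at least one operation per request. The *genealogy* is a tree whose root is labeled $r_0$. Each operation adds a layer of $k$ nodes, labeled with the contents of the slots afterwards. The parent of a node is the same slot in the previous layer, or the source slot if the node was just created by a copy. In the first layer, every parent is the root.

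Every edge of a layer has a *duration* equal to the cost of that layer's operation. We treat edges as segments, and the *time* of a point is the duration of its path from the root. Let $\nu_t$ be a node serving $r_t$, with $\nu_0$ the root. We call its layer the *layer of $t$* and its time $\mu_t$.

- **(G1)** Each layer has $k$ edges, so the total duration is $kM$.
- **(G2)** At most one edge per layer changes the label, by a distance equal to its duration. Hence, if two nodes of time at most $y$ descend from a point of time $x$, their labels are within distance $y-x$.

**Lemma 1 (Predecessors).** *For any $0=\tau_0\le\dots\le\tau_n$, there are indices $q(t)<t$ with*
$$\sum_{t=1}^n\big(d(r_t,r_{q(t)})+\tau_t-\tau_{q(t)}\big)\le k(M+\tau_n).$$

*Proof.* For each $t$, add $\tau_t-\tau_{t-1}$ to the duration of every edge in the layer of $t$. The total duration becomes $k(M+\tau_n)$.

Let $b$ be the lowest ancestor of $\nu_t$ that lies on the root path of some $\nu_q$ with $q<t$, and put $q(t)=q$. The layer of $q$ lies between those of $b$ and $t$. By (G2), the $t$-th summand is therefore at most the new duration of the path from $b$ to $\nu_t$. That path uses no edge of an earlier request's root path, so these paths are edge-disjoint. ∎

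Next, consider any evolving index set $V$. Index $t$ is inserted in step $t$, after the reference schedule has served $r_t$. Indices may be removed at any moment and never return.

When $|V|\ge2$, let $\delta(s)$ be the distance from $r_s$ to the nearest other member of $V$. Call $s$ *vacant* if no reference slot lies in the open ball of radius $\delta(s)/2$ around $r_s$. These balls are disjoint, so **at least $|V|-k$ members are vacant**. Let $v(s)$ be the largest value of $\delta(s)$ at a moment when $s$ is vacant, or 0 if there is no such moment.

**Lemma 2 (Vacancies).** *If $|V|\le K$ between steps, then $\sum_sv(s)\le2(k+K)M$.*

*Proof.* For each $s$ with $v(s)>0$, fix a moment attaining $v(s)$, say in step $t(s)$. Let $P_s$ consist of the points on the root path of $\nu_s$ whose time exceeds $\mu_{t(s)}-v(s)/2$.

Take $p\in P_s$. By (G2), every node descending from $p$, up to the layer of $t(s)$, is at distance less than $v(s)/2$ from $r_s$. Since $s$ is vacant, $p$ has no descendant in the layer of $t(s)$. In particular, the root is not in $P_s$. Therefore

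$$v(s)/2\le\mathrm{duration}(P_s)+\mu_{t(s)}-\mu_s.\tag{1}$$

The sets $P_s$ are disjoint. Suppose $p\in P_s\cap P_u$ with $u\ne s$, where the moment chosen for $s$ is no later than the one chosen for $u$. The node $\nu_u$ descends from $p$, so $u<t(s)$. Thus $u$ has been inserted, and not yet removed, at the moment chosen for $s$. But $d(r_s,r_u)<v(s)/2$, which contradicts $\delta(s)=v(s)$.

By (G1), the durations in (1) sum to at most $kM$. The differences $\mu_{t(s)}-\mu_s$ sum to at most $KM$, because at most $K$ indices belong to $V$ during each reference operation. ∎

### 5.2 Competitive Ratio of Age

**Lemma 3 (Drift).** *For $q<t$, some configuration stored just before step $t$ is within distance $3(\tau_t-\tau_q)$ of $r_q$.*

*Proof.* Follow successors from $q$ to a stored index. Each removal moves us by at most the reach of the removed index. There are two kinds of removal.

- An *arrival removal* occurs in the first pruning of a step. The old members were already pruned at this clock value, so the successor is the new request, which has age 0.
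- A *timed removal* of $s$ follows a clock advance. The reach of $s$ has just increased to some value $\rho$. So the clock is at the right end of the first dyadic interval of length $\rho$ that starts at or after $\tau_s$.

Cut the chain after each arrival removal. The pieces correspond to consecutive clock intervals $[a,b]$ tiling $[\tau_q,\tau_t]$, and every index in a piece has timestamp at least $a$. Thus the arrival removal ending a piece, if there is one, has reach at most $b-a$.

Let the timed removals of a piece occur at $\theta_1<\theta_2<\cdots$, with dyadic intervals $I_1,I_2,\dots$. We have $|I_1|\le\theta_1-a$. If $I_i$ and $I_{i+1}$ have disjoint interiors, then $|I_{i+1}|\le\theta_{i+1}-\theta_i$.

Otherwise, $I_i\subsetneq I_{i+1}$. The left end of $I_{i+1}$ is then a multiple of $|I_i|$. It is also no earlier than the timestamp of the $i$-th removed index, because successors are younger. Since $I_i$ is the first such interval, the two left ends coincide. Hence $\theta_{i+1}-\theta_i=|I_{i+1}|-|I_i|\ge|I_{i+1}|/2$.

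The timed removals therefore contribute at most $2(b-a)$. Summing over the pieces proves the claim. ∎

**Theorem 1 (Ratio of Age).** *In every metric space, Age costs at most*
$$k\Big(1+\frac{24(K+k)}{K-k+1}\Big)\mathrm{OPT}_k.$$
*The factor is $48k^2+k$ for $K=k$, and at most $73k$ for $K\ge2k$.*

*Proof.* Let $\Theta$ be the final clock value. While the clock advances, $|V|=K+1$, and all members $s<u$ satisfy

$$d(r_s,r_u)>\mathrm{reach}(s)\ge\mathrm{age}(s)/4\ge\mathrm{age}(u)/4.$$

Thus $\mathrm{age}(s)<4\delta(s)$ for every member $s$, so $s$ is vacant for at most $4v(s)$ clock time. At least $h$ members are vacant whenever the clock advances. Lemma 2 gives $h\Theta\le8(K+k)M$.

By Lemma 3, $c_t\le d(r_t,r_q)+3(\tau_t-\tau_q)$ for every $q<t$. Applying Lemma 1 to the values $3\tau_t$ yields $\sum_tc_t\le k(M+3\Theta)$. ∎

### 5.3 Competitive Ratio of Fade

Let $F_s=\int w_s\,dy_s$ and $F=\sum_sF_s$. Let $W$ be the sum of the weights that evicted indices have at their eviction. We bound $F$ by $M$, then $W$ by $F$, and finally the actual cost by $W$ and $M$.

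**Lemma 4 (Fractional Cost).** *$F\le36k\lambda M$, where $\lambda=\ln(1+k)$.*

*Proof.* Once $w_s\le\rho$, the growth rule removes $s$ within $\rho\lambda$ clock time. We claim that $\delta(s)\le\rho$ holds for at most $2\rho\lambda$ clock time.

If a younger member is within distance $\rho$ of $s$, then $w_s\le\rho$. This case lasts at most $\rho\lambda$. If an older member $u$ is within distance $\rho$, then $w_u\le\rho$ has held since $s$ arrived. This case is confined to the first $\rho\lambda$ of the life of $s$.

So $s$ is vacant for at most $2\lambda v(s)$ clock time. Between steps we have $|V|\le2k$, since each $y_s<1/2$. Lemma 2 gives

$$\int(|V|-k)\,d\theta\le12k\lambda M.$$

While the clock advances, $\sum_sy_s<|V|-k$ and $|V|\ge k+1$. Hence $F$ grows at rate at most $\sum_sy_s+|V|/k\le3(|V|-k)$. ∎

**Lemma 5 (Rounding).** *The sets $E_s$ can be maintained online so that Fade stores at most $k$ indices after each step and $\mathbb E[W]\le42F$.*

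*Proof.* Give each index of finite positive weight the class $\lceil\log_2w_s\rceil$. The newest index has $E_s=\emptyset$. Let $Y_j$ be the sum of $y_s$ over all classes $j$ and higher. We keep each $E_s$ a finite union of intervals, and we require every $\omega$ to lie in exactly

$$N_j(\omega)=\lfloor Y_j+\omega\rfloor-\lfloor Y_{j+1}+\omega\rfloor$$

sets of class $j$. Summing over classes, $\omega$ lies in at least $\lfloor\sum_sy_s\rfloor\ge|V|-k$ sets after a step. So at most $k$ indices remain stored.

An *elementary update* changes one value $y_s$ of class $j$ by $\varepsilon$. We first resize $E_s$ accordingly. Classes above $j$ are unaffected. In each class $i\le j$, the actual count and $N_i$ now have equal integrals, and they differ by at most $3\varepsilon$ in $L^1$.

Match the excess to the deficit, both counted with multiplicity, by finitely many translations of intervals. Any two values of $N_i$ differ by at most one. So a point $\omega$ with an excess lies in more sets of class $i$ than a point $\omega'$ with a deficit. Some $E_u$ therefore contains $\omega$ but not $\omega'$, and we transfer that part of $E_u$ from $\omega$ to $\omega'$. This repairs class $i$ by moving measure at most $3\varepsilon/2$.

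Adding measure $x$ to a set of class $i$ increases $\mathbb E[W]$ by at most $2^ix$. An elementary update thus contributes at most $2^j\varepsilon+\frac32\varepsilon\sum_{i\le j}2^i=4\cdot2^j\varepsilon$. Each index $s$ causes three kinds of contribution.

- The growth of $y_s$ in one step is one elementary update. These updates contribute at most $8F_s$.
- When $s$ leaves class $j$, we lower its value to 0 there. Unless it leaves $V$, we then restore the value in its new class. This contributes at most $8\cdot2^jy_s$. Classes only decrease, so an increment made at weight $w$ is charged at most $32w$ per unit overall. The total is at most $32F_s$.
- When $s$ leaves $V$, either $w_s=0$, or $y_s=1/2$ and therefore $w_s\le2F_s$. ∎

The weight of an evicted index can be far smaller than its distance to the stored set, since the nearby later request may itself be gone. The next lemma shows that weights still control the total cost.

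**Lemma 6 (From Weights to Cost).** *For every $\omega$,*
$$\sum_tc_t\le9kM+32\big(4+\log_{3/2}(16k)\big)W.$$

*Proof.* When $s$ is evicted, join it to a later request attaining $w_s$. We add these edges one at a time. They form a forest of total length $W$, in which each tree has exactly one stored index. We identify indices with their configurations when measuring distances.

For $c_t>0$, call a vertex *far from $t$* if its distance from $r_t$ is at least $c_t/4$. Index $t$ is *open* from its arrival until its tree first contains a vertex far from $t$.

Every index older than $t$ is connected to one that was stored just before step $t$, and the latter is at distance at least $c_t$ from $r_t$. So an open index is the oldest in its tree, and at most $k$ indices are open between steps. Those that never close contribute at most $kM$, because $c_t\le M$ by (G2).

If $t$ closes in step $t'$, put $m_t=\mu_{t'}-\mu_t$. Then $\sum_tm_t\le kM$, so indices with $m_t\ge c_t/8$ contribute at most $8kM$.

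*Charging the remaining indices.* Suppose $m_t<c_t/8$. At the moment $t$ closes, take a forest path from $t$ to a far vertex, stopping at the first one. Every vertex on this path except the last has its index in $[t,t']$. Indeed, an edge between an index $s<t$ and an index at least $t$ means that $s$ was still stored just before step $t$, so $s$ is far.

The requests in $[t,t']$ descend from the $k$ genealogy nodes in the layer of $t$. By (G2), their distances from $r_t$ lie in $k$ closed intervals of total length at most $m_t$. One of these intervals contains 0. Their complement in $[0,c_t/4]$ consists of at most $k$ gaps, of total length more than $c_t/8$. The gaps of length at least $c_t/(16k)$ therefore have total length at least $c_t/16$.

The path jumps over each such gap with a single edge. Let $t$ *charge* those edges. Writing $\ell_e$ for the length of edge $e$, every charged edge has $\ell_e\ge c_t/(16k)$, and

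$$\sum_{e\text{ charged by }t}\min(\ell_e,c_t)\ge c_t/16.\tag{2}$$

Attribute each charge to an endpoint of $e$ that is not the last vertex of the path.

*Bounding the charges to one edge.* Suppose $t<u$ both charge $e$ at endpoint $z$. Then $u\le z\le t'$, so $t$ is open just before step $u$. The stored index of its tree is within $c_t/4$ of $r_t$. Hence

$$c_u\le d(r_u,r_z)+d(r_z,r_t)+c_t/4\le c_u/4+c_t/2,$$

which gives $c_u\le\frac23c_t$. So the values $c_t$ charged at one endpoint decrease geometrically, and they are at most $16k\ell_e$. Their terms in (2) sum to at most $(4+\log_{3/2}(16k))\ell_e$. Summing over both endpoints of all edges completes the proof. ∎

Lemmas 4, 5, and 6 together give the randomized bound.

**Theorem 2 (Ratio of Fade).** *In every metric space, Fade uses $k$ slots and has expected cost $O(k\log^2k)\,\mathrm{OPT}_k$.*

## 6 Lower Bounds

Both constructions use the real line with $r_0=0$. The offline schedule moves one *lead* slot to the right and leaves copies behind. A single walk thereby supplies useful copies at about $k$ different scales.

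### 6.1 Randomized Policies with Extra Slots

**Theorem 3.** *For every finite $K$, every randomized policy with $K$ slots has competitive ratio at least $k/192$ against $\mathrm{OPT}_k$.*

*Proof.* Take $J$ large and $N=2^{J+1}$. Consider the dyadic intervals $(a,a+L]\subseteq(0,N]$ with $L\in\{4,8,\dots,N\}$. Their lengths sum to $JN$. Make each interval *active* independently with probability $p=k/(4J)$. For $t=1,\dots,N$, request the point $t$, and then the midpoints of the active intervals ending at $t$, shortest first.

*Offline cost.* The lead walks from 0 to $N$. It leaves a copy at the midpoint of an active interval if fewer than $k-1$ longer active intervals contain that interval. The copy is kept until its request. Copies kept at the same time belong to nested intervals, so there are at most $k-1$ of them. Any other active interval is served by a detour of length $L$.

The number of longer active intervals containing a given one is binomial, with mean and variance at most $k/4$. By Chebyshev's inequality, it reaches $k-1\ge k/2$ with probability at most $4/k$. Hence

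$$\mathbb E[\mathrm{OPT}_k]\le N+pJN\cdot4/k=2N.$$

*Online cost.* Fix the policy's random choices. Phase $t$ runs from the service of the walk request $t$ to the service of the next walk request, or to the end. The *zone* of an interval consists of the points within $L/8$ of its midpoint. Its *late phases* are those with $t\in(a+3L/4,a+L]$.

If $x$ is in the zone and $t$ is late, then $L/8<t-x\le5L/8$. So each pair $(x,t)$ belongs to the zone and late phases of at most three intervals.

Call an interval *guarded* if its zone contains an online slot at the start of each of its $L/4$ late phases. Counting pairs of a slot and a phase shows that the guarded intervals have total length at most $12KN$.

If an active interval is unguarded, the policy must travel at least $L/8$ inside its zone during its late phases. Copies cannot shorten that travel, since the zone is empty at some point. Whether an interval is guarded is decided before its activity affects the requests, so the two events are independent. The expected online cost is therefore at least

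$$\frac13\cdot\frac p8\,(J-12K)N=\frac{kN}{96}\Big(1-\frac{12K}J\Big).$$

Average over the policy's random choices and let $J\to\infty$. ∎

### 6.2 Deterministic Policies with Few Extra Slots

The adversary now keeps one distant point alive at each of $k-1$ scales. A policy that often abandons such a point pays to rebuild it. A policy that keeps it allows the offline schedule to give the point up unnoticed and use that slot elsewhere.

**Theorem 4.** *Every deterministic policy with $K=k+h-1$ slots has competitive ratio*
$$\Omega\Big(\frac{k^2}{(h+\log k)\log k}\Big).$$

*Proof.* Put

$$m=\Big\lfloor\frac{k}{12(h+4\ln k)}\Big\rfloor,\qquad R=\Big\lfloor\frac{mk}{384\ln k}\Big\rfloor.$$

If $m<2$, or if $k$ is below an absolute constant, the claim follows from Theorem 3. So assume $m\ge2$ and $k$ large. Then $K\le2k$ and $m\le R\le k^2$. We force a ratio of $R/2$.

*Live points.* Let $B=16Rm$, $N=B^{k-1}$, and $\varepsilon=1/(K+2)$. There are rounds $t=0,\dots,N-1$. For $1\le j\le k-1$, a *window* of level $j$ is a range of rounds $[a,a+L)$, where $L=B^j$ and $L$ divides $a$. It has $B$ *children* of length $B^{j-1}$.

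The *target* of the window is the point $a+L/4$. It becomes live in round $a+L/4$. Divide the second half of the window into $m$ equal *blocks*, each a union of children. The first block in which the target is not requested is its *silent block*. The target stops being live at the end of that block, or at the end of the window if there is no silent block.

If $n_t\le k-1$ targets are live in round $t$, we add the live *fillers* $t+i\varepsilon$ for $1\le i\le K+1-n_t$.

Each live point has an open *zone* centered on it. For a target in the second half of its window, the radius is $L/8$. All other radii are $\varepsilon/2$.

These $K+1$ zones are disjoint. Targets above level $j$ are multiples of $B^j$, while the level-$j$ target is not. So targets are distinct integers, each at most $t$, which separates all the small zones. A large zone $(a+L/8,a+3L/8)$ stays at least $L/8$ away from higher-level targets. It also lies to the left of $a+L/2$, while all lower-level zones and filler zones lie to the right.

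*Requests.* Keep a total *charge*, initially 0. In round $t$, while the charge is below $R(t+1)$, request a live point whose zone contains no online slot, and add its radius to the charge. The policy pays at least that radius. Its total cost is therefore at least $RN$. Each round has at most $2R/\varepsilon=2R(K+2)$ requests.

*Offline cost.* In round $t$, the lead moves from $t$ to $t+1$. It leaves a copy at each target. That copy is given up at the *start* of the target's silent block, or at the end of the window if there is none.

Call a round *bad* if it contains a request and lies in fewer than $h$ silent blocks. In any other round with requests, the retained targets and all fillers occupy at most $K+1-h=k$ slots. The lead then creates the fillers in passing and waits at the last one, so the round costs 1. In a bad round, the lead serves the filler requests itself, at a cost of at most 1 each. If $\beta$ is the fraction of bad rounds, then

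$$\mathrm{OPT}_k\le N\big(1+2R(K+2)\beta\big).\tag{3}$$

*Bad rounds are rare.* Call a window *busy* if it has no silent block. Its target is then requested in each of the $m$ blocks. Each such request adds $L/8=2mRB^{j-1}$ to the charge, so the next $2mB^{j-1}-1$ rounds have no requests. These rounds include at least $2m-1$ whole children.

For the first $m-1$ of these requests, the request-free runs are disjoint and lie inside the window. Thus a fraction of at least $(m-1)(2m-1)/B\ge m/(32R)$ of the children of a busy window contain no requests.

Now fix the completed sequence, and choose a uniform round by descending through uniformly random children. Among the $k-1$ windows visited, at least $k/3$ are busy or at least $k/3$ have a silent block.

At each busy window, we enter a request-free child with probability at least $m/(32R)$. So the probability of visiting $k/3$ busy windows and ending in a round with a request is at most

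$$e^{-mk/(96R)}\le k^{-4}.$$

At each other window, we enter the silent block with probability $1/(2m)$. Let $\sigma$ count these windows, and let $x$ count the silent blocks entered. Then $2^{-x}(1-\frac1{4m})^{-\sigma}$ is a martingale along the descent. Markov's inequality gives

$$\Pr[x<h,\ \sigma\ge k/3]\le2^he^{-k/(12m)}\le k^{-4}.$$

Hence $\beta\le2k^{-4}$, and (3) gives $\mathrm{OPT}_k\le2N$. Scaling all distances makes any additive constant negligible. ∎

## 7 Related Work

UDO [1] studies caching only experimentally. Its theory, and that of its successor [2], concerns regret under delayed feedback. OSC takes the order of evaluations as given, so it can be applied to the output of a planner such as UDO's.

On uniform metrics, OSC is paging [3]. Without copies, it is the $k$-server problem [4]. Coester, Koutsoupias, and Zbysiński [5] recently proved the deterministic ratio $k$ for that problem. A recent preprint [7] gives the randomized ratio $O(\log^2k)$, matching the lower bound in [6]. Example 2 shows that these guarantees do not transfer to OSC. The $k$-taxi problem [8] also has free relocations, but they are dictated by the input.

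With unlimited slots, OSC becomes the online Steiner tree problem [12]. File allocation [13] allows replication and deletion, with storage limits, if any, imposed per location. Online checkpointing [14] keeps a bounded number of states along one forward computation. Blum and Srinivas [15] compete with $k$ moving warm-start predictions, without free branching.

We use ideas from several of these areas. Advancing a common clock until an item expires comes from GreedyDual [9]. Merging at geometrically growing radii follows the doubling algorithm for incremental clustering [11]. The growth rule in Fade and the class-wise rounding in Lemma 5 adapt [10]. The analysis via genealogies, the reduction to decreasing weights in Lemma 6, and both lower-bound constructions are, to our knowledge, new.

## 8 Conclusion

We determined the worst-case competitive ratio of online snapshot caching up to a constant factor for $2k\le K<\infty$, and up to a factor $O(\log^2k)$ for $k\le K<2k$. Either randomization or doubling the cache removes almost a factor $k$ from the deterministic ratio, and no finite cache removes the remaining factor $k$.

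The logarithmic gaps remain open, as do asymmetric reconfiguration costs. Our lower bounds use exponentially large ranges of distances, so they do not rule out better ratios in spaces with few distance scales.
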